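# Stability and Efficiency of Stochastic Approximation under Pointwise Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic approximation procedures

$$\theta_{k+1}=\theta_k+\gamma_k[h(\theta_k)+\xi_k]$$

whose mean field $h$ is observed by simulating a family of Markov kernels $\{P_\theta\}$. Existing convergence theorems link the kernels to one another, through ergodicity bounds that are uniform in $\theta$ or through the regularity of $\theta\mapsto P_\theta$. We show that no such link is needed. Given a Lyapunov condition and a modulus of continuity for $h$, we construct a procedure that is stable and convergent as soon as the weak law of large numbers holds for almost every *fixed* $\theta$. If $h$ is smooth and the central limit theorem holds for almost every fixed $\theta$, a second procedure needs neither the Lyapunov condition nor the modulus. It solves $h(\theta)=y$ for almost every $y$ in the range of $h$, with the rate and asymptotic covariance of Polyak–Ruppert averaging. Finally, we prove that in dimension two or more no algorithm can dispense with both the modulus and the exceptional null set.

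## 1. Introduction

A recurring task in statistics, simulation and control is to solve

$$h(\theta)=0,\qquad \theta\in\Theta\subset\mathbb R^d, \tag{1}$$

where $h(\theta)=\int H(\theta,x)\pi_\theta(dx)$ and $\pi_\theta$ is the stationary distribution of a Markov kernel $P_\theta$. Stochastic approximation (SA) uses the recursion

$$\theta_{k+1}=\theta_k+\gamma_k\zeta_k,\qquad \zeta_k=h(\theta_k)+\xi_k, \tag{2}$$

in which the measurement $\zeta_k$ is obtained by simulation.

Andrieu, Moulines and Priouret [1] sought an algorithm for (1) whose stability and convergence follow from assumptions that a user can check. They combined the Poisson equation method [6] with adaptive truncations [10]. Besides a Lyapunov function for $h$, their verifiable conditions comprise drift and minorisation bounds that are locally uniform in $\theta$, and Hölder continuity of $P_\theta$ and $H(\theta,\cdot)$ in weighted norms. These can be hard to establish, and they can fail for valid samplers. What is usually known about a sampler is a law of large numbers, or a central limit theorem, for one kernel at a time.

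Later work has relaxed parts of these conditions. Discontinuous $H$ is treated in [14], subgeometric drift in [12], and stability without truncation in [2]. Continuity of the kernels can be avoided by updating the parameter rarely [3, 11], but ergodicity must then be controlled simultaneously in $\theta$. Analyses with growing simulation lengths [4, 22] and recent concentration results [19] also assume uniform bounds. The occupation measure approach [8] relies on continuity of the kernels. Monte Carlo maximum likelihood [15] needs only one ergodic chain, but it requires computable importance weights and inherits their variance. We know of no general result for (1) that assumes only a limit theorem at each fixed $\theta$.

This paper makes three contributions.

First, we show that a law of large numbers at almost every fixed $\theta$ suffices for stability and convergence (Theorem 3). The kernels need only be measurable in $\theta$. They may mix arbitrarily slowly, with no uniformity on any open set. The algorithm is given a modulus of continuity of $h$, which is a property of the model and does not depend on the sampler.

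Second, we show that rates and limit laws transfer in the same way, provided the root avoids a Lebesgue null set (Theorem 4). A central limit theorem at almost every fixed $\theta$ gives the covariance that Polyak–Ruppert averaging [23] attains under drift and smoothness conditions [13]. For almost every right-hand side, the modulus and the Lyapunov function can then be dropped as well (Theorem 5).

Third, we show that these qualifications are necessary (Theorem 11). In particular, when $d\ge2$, every algorithm that converges under the assumptions of [1] fails on a problem with $h(\theta)=a-\theta$ in which each kernel is reversible and geometrically ergodic.

The difficulty is that, for any run length $N$, there may be parameters at which $N$ steps are too few. This set has small volume when $N$ is large, but the iterates can remain inside it. We therefore measure $h$ at random neighbours of the iterate, at all dyadic distances. At a fixed distance, small volume means small probability. The continuity of $h$ then lets the coarse measurements reject the unreliable fine ones. Near a root, Lebesgue's density theorem turns this into a rate.

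Several ingredients are classical. The choice of scale is Lepski's method [18] in the form of [16], except that here the bias is known and the random error is not. We also use medians of averages [21], evaluation at random points as in self-correcting programs [7], and Le Cam's one-step correction [24, Section 5.7]. The lower bound hides information in rare events, as in [5].

## 2. Deterministic results

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $Q(\theta,\rho)=\{u:|u-\theta|\le\rho\}$. A matrix is *Hurwitz* if its eigenvalues have negative real parts. Throughout, $\Theta$ is open, $h:\Theta\to\mathbb R^d$ is continuous, and $\{\mathcal K_q,q\ge0\}$ are compact sets with $\mathcal K_q\subset\operatorname{int}\mathcal K_{q+1}$ and $\bigcup_q\mathcal K_q=\Theta$. We fix

$$\gamma_k=k^{-1/3},\qquad N_k=\lceil e^{\sqrt k}\rceil,\qquad a_k=e^{-\beta\sqrt k},$$

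where $\beta\in(0,1]$ is specified in Section 3.

The following assumption is implied by (A1) of [1], together with the condition imposed there on the reinitialisation set.

**(A1)** There are a $C^1$ function $w:\Theta\to[0,\infty)$ and a number $M_0$ such that, with $\mathcal L=\{\langle\nabla w,h\rangle=0\}$:

- (i) $\mathcal W=\{w\le M_0\}$ is compact and contains the initial point $\theta^\circ\in\mathcal K_0$, and $\mathcal L\subset\{w<M_0\}$;
- (ii) $\langle\nabla w,h\rangle<0$ outside $\mathcal L$;
- (iii) $w(\mathcal L)$ has empty interior.

The truncated recursion starts from $(\theta_1,\kappa_1)=(\theta^\circ,0)$. With $\theta_k'=\theta_k+\gamma_k[h(\theta_k)+\xi_k]$, it sets

$$(\theta_{k+1},\kappa_{k+1})=\begin{cases}(\theta_k',\kappa_k)&\text{if }\theta'_k\in\mathcal K_{\kappa_k},\\(\theta^\circ,\kappa_k+1)&\text{otherwise.}\end{cases} \tag{3}$$

The next two lemmas are of a standard type; see [9]. We prove them in the form needed here.

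**Lemma 1.** *Assume (A1), and suppose that $\xi_k1_{\{\theta_k\in\mathcal K\}}\to0$ for every compact $\mathcal K\subset\Theta$. Then $\sup_k\kappa_k<\infty$ and $\operatorname{dist}(\theta_k,\mathcal L)\to0$.*

*Proof.* Along the indices with $\theta_k$ in a compact set $\mathcal K$, we have $|\theta'_k-\theta_k|=O(\gamma_k)$ and

$$w(\theta'_k)=w(\theta_k)+\gamma_k\big[\langle\nabla w,h\rangle(\theta_k)+o(1)\big]. \tag{4}$$

Let $b\notin w(\mathcal L)$. For some $c>0$ we have $\langle\nabla w,h\rangle\le-c$ on $\mathcal K\cap\{|w-b|\le c\}$. Hence, for large $k$,

$$\theta_k\in\mathcal K,\quad w(\theta_k)\le b\quad\Longrightarrow\quad w(\theta'_k)\le b. \tag{5}$$

Take $\mathcal K=\mathcal W$ and $b=M_0$. If there were infinitely many reinitialisations, one would occur when (5) is in force and $\mathcal K_{\kappa_k}\supset\mathcal W$. That one would be the last, a contradiction. So $\kappa_k$ is bounded and the sequence stays in a compact set.

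By (5) and (A1)(iii), we cannot have $\liminf w(\theta_k)<\limsup w(\theta_k)$. Thus $w(\theta_k)$ converges.

Suppose that $\bar\theta\notin\mathcal L$ is a limit point. By (4), there are $\varepsilon,c,C>0$ such that each late step taken from $Q(\bar\theta,2\varepsilon)$ lowers $w$ by at least $c\gamma_k$ and has length at most $C\gamma_k$. Since $\sum\gamma_k=\infty$, every late visit to $Q(\bar\theta,\varepsilon)$ is followed by an exit from $Q(\bar\theta,2\varepsilon)$. In between, $w$ falls by at least $c\varepsilon/C$. This contradicts the convergence of $w(\theta_k)$. ∎

**Lemma 2.** *Let $f(\theta)=B(\theta-\theta^*)+o(|\theta-\theta^*|)$ on a neighbourhood $V$ of $\theta^*$, with $B$ Hurwitz. There exist $\eta,\varepsilon,c>0$, and for each $C_0$ there exist $\bar k$ and $C$, with the following property. Suppose that $k_1\ge\bar k$, that $|\theta_{k_1}-\theta^*|\le\varepsilon$, and that for $k_1\le k<k_2$,*

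$$\theta_{k+1}=\theta_k+\gamma_k[f(\theta_k)+\xi_k],\qquad|\xi_k|\le\eta|\theta_k-\theta^*|+C_0a_k .$$

*Then for $k_1\le k\le k_2$ we have $\theta_k\in V$ and*

$$|\theta_k-\theta^*|\le C\exp\Big(-c\sum_{i=k_1}^{k-1}\gamma_i\Big)+Ca_k .$$

*Proof.* Choose a norm $|\cdot|_B$ and $c>0$ such that $I+\gamma B$ has operator norm at most $1-4c\gamma$ for small $\gamma>0$. Put $u_k=|\theta_k-\theta^*|_B$. If $\eta$ is small, there is a $|\cdot|_B$-ball of radius $R$ about $\theta^*$, contained in $V$, in which

$$u_{k+1}\le(1-2c\gamma_k)u_k+C_1\gamma_ka_k$$

for large $k$. Only $C_1$ depends on $C_0$. For large $k$ we also have $a_{k+1}\ge(1-c\gamma_k)a_k$, and therefore

$$u_{k+1}-\frac{C_1}{c}a_{k+1}\le(1-2c\gamma_k)\Big(u_k-\frac{C_1}{c}a_k\Big).$$

Choose $\varepsilon$ so that $u_{k_1}\le R/2$, and $\bar k$ so that $C_1a_{\bar k}/c\le R/2$. By induction the sequence stays in the ball and satisfies the stated bound. ∎

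## 3. Markov state-dependent noise

### 3.1. Frozen chains

Let $P_\theta$ be Markov kernels on a measurable space $\mathsf X$. We assume that $H$ and the maps $(\theta,x)\mapsto P_\theta(x,A)$ are jointly measurable. Fix $x_0\in\mathsf X$. A *frozen run* of length $N$ at $\theta$ returns

$$\bar H_N(\theta)=\frac1N\sum_{i=1}^NH(\theta,X_i),\qquad X_0=x_0,\quad X_{i+1}\sim P_\theta(X_i,\cdot).$$

Our only assumption on the noise is one of the following two, of which the second implies the first. "Almost every" refers to Lebesgue measure.

**(B1)** For almost every $\theta$, $\bar H_N(\theta)\to h(\theta)$ in probability.

**(B2)** For some $\beta\in(0,1]$ and almost every $\theta$, the law $\Lambda_{N,\theta}$ of $N^\beta(\bar H_N(\theta)-h(\theta))$ converges weakly to a probability measure $\mu_\theta$.

The usual case of (B2) is $\beta=1/2$ and $\mu_\theta=\mathcal N(0,\Gamma_\theta)$. Stable limits are also allowed.

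Call $\theta^*\in\Theta$ *regular* if there are a probability measure $\mu^*$ and a Borel set $E$, of Lebesgue density one at $\theta^*$, such that

$$\Lambda_{N,\theta}\Rightarrow\mu^*\quad\text{as }N\to\infty\text{ and }\theta\to\theta^*\text{ jointly, with }\theta\in E. \tag{6}$$

Lemma 6 shows that under (B2) almost every point is regular, with $\mu^*=\mu_{\theta^*}$. If the convergence in (B2) is locally uniform and $\mu_\theta$ is continuous, every point is regular.

### 3.2. Measuring the mean field

Fix $r_q\in(0,1]$ such that $Q(\theta,r_q)\subset\mathcal K_{q+1}$ for all $\theta\in\mathcal K_q$. Set

$$\rho_{q,j}=2^{-j}r_q,\qquad \operatorname{osc}(\theta,\rho)=\sup_{u\in Q(\theta,\rho)}|h(u)-h(\theta)|.$$

A *gauge* is a pair $(q,\omega)$, where $\omega=\{\omega_j,j\ge0\}$ is a positive sequence tending to zero. It is *correct* if $\operatorname{osc}(\theta,\rho_{q,j})\le\omega_j$ for all $j$ and all $\theta\in\mathcal K_q$. It is *linear* if $\omega_j=L\rho_{q,j}$ for some $L>0$.

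Correct gauges always exist, since $h$ is continuous. Supplying one amounts to supplying a local modulus of continuity.

At iteration $k$, the measurement at $\theta_k\in\mathcal K_q$ with gauge $(q,\omega)$ is made as follows.

- For each level $j=0,\dots,k$, draw $2k+1$ independent points uniformly from $Q(\theta_k,\rho_{q,j})$. Make an independent frozen run of length $N_k$ at each point. Let $Y_{k,j}$ be the coordinatewise median of the results.
- Find the largest $J\le k$ for which the box $\bigcap_{j\le J}Q(Y_{k,j},2\omega_j)$ is nonempty. Let $\zeta_k$ be its centre, and put $\xi_k=\zeta_k-h(\theta_k)$.

We measure cost by the total number of simulated transitions. Let $\theta^{[n]}$ be the last iterate available after $n$ transitions. Iteration $i$ costs between $e^{\sqrt i}$ and $12i^2e^{\sqrt i}$. So if $\theta^{[n]}=\theta_k$, then $e^{\sqrt{k-1}}\le n<12k^3e^{\sqrt k}$, which gives

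$$k=O(\log^2n),\qquad a_k=O\big((n^{-1}\log^6n)^\beta\big). \tag{7}$$

### 3.3. The procedure with adaptive truncations

**Algorithm I** is given a correct gauge $(q,\omega^q)$ for each $q$. It runs (3), and measures at $\theta_k$ with the gauge of the smallest $q$ for which $\theta_k\in\mathcal K_q$.

**Theorem 3.** *Assume (A1) and (B1). With probability one, Algorithm I is reinitialised finitely many times and $\operatorname{dist}(\theta_k,\mathcal L)\to0$.*

To obtain an exact limit law we add a final correction. For a large total budget $n$, put

$$m=\lfloor n/\log n\rfloor,\qquad\delta_n=n^{-\beta}\log^{10}n,\qquad t_n=n^{-\beta/2}.$$

The following steps use randomness independent of $\{\theta_k\}$. The vectors $e_i$ form the canonical basis.

- Draw $\vartheta_0$ uniformly from $Q(\theta^{[m]},\delta_n)$. Let $Z_0$ be the result of a frozen run of length $n-(d+1)m$ at $\vartheta_0$.
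- For $i=1,\dots,d$, draw $\vartheta_i$ uniformly from $Q(\theta^{[m]}+t_ne_i,t_n/(4d))$. Let $Z_i$ be the result of a frozen run of length $m$ at $\vartheta_i$.
- Define the matrix $\hat A$ by $\hat A(\vartheta_i-\vartheta_0)=Z_i-Z_0$, and set $\hat\theta_n=\vartheta_0-\hat A^{-1}Z_0$.

If a step is undefined, or the result is farther than $t_n$ from $\theta^{[m]}$, set $\hat\theta_n=\theta^{[m]}$ instead. Computing $\hat\theta_n$ takes at most $n$ transitions in all, and the correction preserves almost sure convergence.

**Theorem 4.** *Assume (A1) and (B2), and run Algorithm I with correct linear gauges. Let $\theta^*$ be a regular point at which*

$$h(\theta)=A(\theta-\theta^*)+O(|\theta-\theta^*|^{1+\alpha}) \tag{8}$$

*for some $\alpha\in(0,1]$ and some Hurwitz matrix $A$. Almost surely on $\{\theta_k\to\theta^*\}$,*

$$|\theta^{[n]}-\theta^*|=O\big((n^{-1}\log^6n)^\beta\big),$$

*and, conditionally on $\{\theta_k\}$,*

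$$n^\beta(\hat\theta_n-\theta^*)\Rightarrow-A^{-1}Z,\qquad Z\sim\mu^*. \tag{9}$$

When $\beta=1/2$ and $\mu^*=\mathcal N(0,\Gamma_{\theta^*})$, (9) reads

$$\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N\big(0,A^{-1}\Gamma_{\theta^*}A^{-\mathrm T}\big).$$

This is the law obtained by spending the whole budget at the unknown root and taking one exact Newton step. Algorithm I itself does not use $\beta$; only the correction does.

### 3.4. A procedure without prior information on $h$

A *tuning* is a quadruple $(q,L,\vartheta,G)$, where $q\ge0$ and $L\ge1$ are integers, $\vartheta\in\mathcal K_q$ has rational coordinates, and $G$ is a rational $d\times d$ matrix. Fix a list in which every tuning appears infinitely often.

**Algorithm II** tries the tunings in order. An attempt that begins at iteration $k_0$ sets $\theta_{k_0}=\vartheta$. It measures with the gauge $\omega_j=L\rho_{q,j}$ and updates $\theta_{k+1}=\theta_k+\gamma_kG\zeta_k$. The attempt is abandoned if this update leaves $\mathcal K_q$, or if $k\ge2k_0$ and the following test fails:

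$$|Y_{k,j}|\le3L\rho_{q,j}\quad\text{for all }j\le k\text{ such that }\rho_{q,j}\ge ka_k. \tag{10}$$

The next attempt then begins at iteration $k+1$.

**Theorem 5.** *Assume (B2), and suppose that $h$ has a locally Hölder continuous Jacobian $Dh$. For almost every $y\in h(\Theta)$, the following hold with probability one when Algorithm II is applied to $H-y$.*

1. *There are finitely many attempts.*
2. *The iterates converge to a point $\theta^*$ with $h(\theta^*)=y$.*
3. *The corrected estimate satisfies (9) conditionally on $\{\theta_k\}$, with $A=Dh(\theta^*)$ and $\mu^*=\mu_{\theta^*}$.*

The search over $\vartheta$ and $G$ takes the place of (A1) and may be long in high dimension. All three theorems are asymptotic. Section 6 shows that no rate valid for every problem is possible under these assumptions.

## 4. Control of the fluctuations

**Lemma 6.** *Under (B2), almost every $\theta^*\in\Theta$ is regular, with $\mu^*=\mu_{\theta^*}$.*

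*Proof.* The maps $\theta\mapsto\Lambda_{N,\theta}$ are measurable, take values in the separable metric space of probability measures on $\mathbb R^d$, and converge almost everywhere. By the theorems of Egorov and Lusin, each $\mathcal K_q$ contains compact sets $E$, with $\mathcal K_q\setminus E$ of arbitrarily small measure, on which the convergence is uniform and $\theta\mapsto\mu_\theta$ is continuous. Then (6) holds at every $\theta^*\in E$. By Lebesgue's density theorem, $E$ has density one at almost all of its points. ∎

Let $p_N(u,\varepsilon)=\mathbb P(|\bar H_N(u)-h(u)|>\varepsilon)$. For a cube contained in $\Theta$, define

$$e_N(\theta,\rho)=\min\Big\{\varepsilon\ge0:\ (2\rho)^{-d}\int_{Q(\theta,\rho)}p_N(u,\varepsilon)\,du\le\frac14\Big\}.$$

This is the upper quartile of the error of a frozen run made at a uniform point of the cube.

**Lemma 7.**

1. *Under (B1), $\sup_{\theta\in\mathcal K_q}e_N(\theta,\rho_{q,j})\to0$ as $N\to\infty$, for each $q$ and $j$.*
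2. *Let $\theta^*$ be regular. There is a constant $C_*$ such that, for each $\eta\in(0,1]$, there are $\bar\rho>0$ and $\bar N$ with*
$$e_N(\theta,\rho)\le C_*N^{-\beta}\quad\text{whenever }\ \eta|\theta-\theta^*|\le\rho\le\bar\rho\ \text{ and }\ N\ge\bar N .$$

*Proof.* 1. For fixed $\varepsilon>0$, the normalised integral is at most

$$(2\rho_{q,j})^{-d}\int_{\mathcal K_{q+1}}p_N(u,\varepsilon)\,du .$$

This does not depend on $\theta$, and it tends to zero by dominated convergence.

2. Choose $C_*$ with $\mu^*(|z|\ge C_*)<1/8$. By (6), $p_N(u,C_*N^{-\beta})\le1/8$ for large $N$ and all $u\in E$ near $\theta^*$. The cube $Q(\theta,\rho)$ lies in $Q(\theta^*,(1+1/\eta)\rho)$, and the ratio of their volumes depends only on $\eta$ and $d$. Since $E$ has density one at $\theta^*$, at most one eighth of $Q(\theta,\rho)$ lies outside $E$ when $\rho$ is small. The two contributions sum to at most $1/4$. ∎

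**Lemma 8.** *For either algorithm, with probability one, for all large $k$ and all $j\le k$,*

$$|Y_{k,j}-h(\theta_k)|\le\operatorname{osc}(\theta_k,\rho_{q,j})+e_{N_k}(\theta_k,\rho_{q,j}), \tag{11}$$

*where $q$ is the index of the gauge used at iteration $k$.*

*Proof.* Condition on the past. The $2k+1$ results at level $j$ are independent. With probability at least $3/4$, each differs from $h(\theta_k)$ by at most the right side of (11). If a majority do so, then so does their coordinatewise median. By Hoeffding's inequality this fails with probability at most $e^{-(2k+1)/8}$. Sum over $j\le k$ and over $k$, and apply the Borel–Cantelli lemma. ∎

From now on we work on the event of Lemma 8. Call level $j\le k$ *valid* at iteration $k$ if $|Y_{k,j}-h(\theta_k)|\le2\omega_j$.

If levels $0,\dots,j$ are all valid, their boxes all contain $h(\theta_k)$, so $J\ge j$. Both $\zeta_k$ and $h(\theta_k)$ then lie in $Q(Y_{k,j},2\omega_j)$, and

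$$|\xi_k|\le4\omega_j. \tag{12}$$

This bound holds whatever happens at the finer levels.

**Proposition 9.** *Assume (B1). Fix a correct gauge $(q,\omega)$, and let $k$ range over the iterations at which it is used.*

1. *We have $\xi_k\to0$.*
2. *Suppose that the gauge is linear and that $\theta^*$ is regular. There is $C_1\ge1$ such that, for each $\eta\in(0,1]$ and all large $k$, every level with*
$$\rho_{q,j}\ge v_k:=\max(\eta|\theta_k-\theta^*|,\,C_1a_k)$$
*is valid.*
3. *In the setting of part 2, for each $\eta>0$ there is $C_0$ such that $|\xi_k|\le\eta|\theta_k-\theta^*|+C_0a_k$ for all large $k$.*

*Proof.* By (11) and Lemma 7(1), each fixed level is valid for all large $k$. So (12) gives $\limsup|\xi_k|\le4\omega_j$ for every $j$. This proves part 1.

For part 2, take $C_1=\max(1,C_*/L)$, and let $\bar\rho$ be given by Lemma 7(2). The levels in question satisfy $j\le k$, because $a_k>2^{-k}$ for large $k$. The finitely many levels with $\rho_{q,j}>\bar\rho$ are eventually valid, as above. For the others,

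$$e_{N_k}(\theta_k,\rho_{q,j})\le C_*a_k\le L\rho_{q,j},$$

so they are valid by (11).

For part 3, apply part 2 with a number $\eta'\le\min(1,\eta/(8L))$ so small that $\eta'|\theta-\theta^*|\le r_q$ on $\mathcal K_q$. For large $k$ we have $v_k\le r_q$, so there is a last level $j$ with $\rho_{q,j}\ge v_k$. It satisfies $\rho_{q,j}<2v_k$, and (12) gives $|\xi_k|\le8Lv_k$. ∎

**Proposition 10.** *Let $\theta^*$ be regular and satisfy (8) with $A$ invertible. If $\{\theta_k\}$ is a deterministic sequence with $|\theta_k-\theta^*|=O(ka_k)$, then the corrected estimate satisfies (9).*

*Proof.* By (7), $|\theta^{[m]}-\theta^*|=O(n^{-\beta}\log^9n)=o(\delta_n)$. So, for large $n$, the cube from which $\vartheta_0$ is drawn occupies a fixed fraction of $Q(\theta^*,2\delta_n)$. Each of the other cubes occupies a fixed fraction of $Q(\theta^*,2t_n)$. Hence all the $\vartheta_i$ belong to $E$ with probability tending to one. By (6), and since $m=o(n)$,

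$$n^\beta\big(Z_0-h(\vartheta_0)\big)\Rightarrow\mu^*,\qquad Z_i-h(\vartheta_i)=O_P(m^{-\beta}).$$

For large $n$, the matrix with columns $(\vartheta_i-\vartheta_0)/t_n$ differs from the identity by at most $1/(2d)$ in each entry. Its inverse is therefore bounded. With (8), this gives

$$\hat A-A=O_P(t_n^\alpha+m^{-\beta}/t_n)=O_P(n^{-\alpha\beta/2}\log n).$$

Using (8) again,

$$\vartheta_0-\hat A^{-1}Z_0-\theta^*=\hat A^{-1}\Big[(\hat A-A)(\vartheta_0-\theta^*)+O(\delta_n^{1+\alpha})-\big(Z_0-h(\vartheta_0)\big)\Big].$$

The first two terms in the bracket are $o_P(n^{-\beta})$. The left side is thus $O_P(n^{-\beta})$, so the default value $\theta^{[m]}$ is used with probability tending to zero. Slutsky's lemma gives (9). ∎

## 5. Stability, convergence and limit laws

*Proof of Theorem 3.* Only finitely many gauges are used while $\theta_k$ lies in a given compact set. Proposition 9(1) therefore gives the hypothesis of Lemma 1. ∎

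*Proof of Theorem 4.* By Theorem 3, the recursion is eventually untruncated and uses finitely many gauges. On $\{\theta_k\to\theta^*\}$, Proposition 9(3) allows us to apply Lemma 2 with $f=h$ from some index on. Since $\sum_{i<k}\gamma_i$ is of order $k^{2/3}$, we get $|\theta_k-\theta^*|=O(a_k)$. The conclusions follow from (7) and Proposition 10. ∎

*Proof of Theorem 5.* Let $\mathcal E$ be the null set of points at which the conclusion of Lemma 6 fails. It is unchanged when $H$ is replaced by $H-y$. Since $h$ is locally Lipschitz, $h(\mathcal E)$ is null. By Sard's theorem for $C^1$ maps between spaces of equal dimension, $h(\{\det Dh=0\})$ is also null.

Take $y\in h(\Theta)$ outside these two sets, and subtract it from $h$. Then $h$ has a root, and every root lies outside $\mathcal E$ and has an invertible Jacobian.

*Step 1: there are finitely many attempts.* Choose a root $\theta^*$, and a rational $G$ so close to $-Dh(\theta^*)^{-1}$ that $G\,Dh(\theta^*)$ is Hurwitz. Choose $q$ with $\theta^*\in\operatorname{int}\mathcal K_q$, and $L$ such that the linear gauge is correct. Let $\varepsilon$ be given by Lemma 2 for $f=Gh$ and $V=\mathcal K_q$. Choose a rational $\vartheta\in\mathcal K_q$ within $\varepsilon$ of $\theta^*$.

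Suppose there are infinitely many attempts. Then this tuning is started at arbitrarily large iterations $k_0$. For large $k_0$, Proposition 9(3) and Lemma 2 show that the attempt never leaves $\mathcal K_q$. They also give, for $k\ge2k_0$ and as long as the attempt lasts,

$$|\theta_k-\theta^*|\le Ce^{-ck^{2/3}/2}+Ca_k\le ka_k.$$

Every level tested in (10) is then valid, by Proposition 9(2) with $\eta=1$. Moreover $\theta^*\in Q(\theta_k,\rho_{q,j})$ for such a level, so $|h(\theta_k)|\le L\rho_{q,j}$. Hence $|Y_{k,j}|\le3L\rho_{q,j}$. The attempt is never abandoned, a contradiction.

*Step 2: the last attempt converges.* Now let $(q,L,\vartheta,G)$ be the tuning of the last attempt. Its gauge need not be correct. Choose $L'$ such that $\operatorname{osc}(\theta,\rho)\le L'\rho$ for $\theta\in\mathcal K_q$ and $\rho\le r_q$. By (10) and (11), for large $k$,

$$|h(\theta_k)|\le(3L+L')\rho_{q,j}+e_{N_k}(\theta_k,\rho_{q,j})\quad\text{whenever }\rho_{q,j}\ge ka_k. \tag{13}$$

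Let $k\to\infty$ with $j$ fixed, using Lemma 7(1), and then let $j\to\infty$. This gives $h(\theta_k)\to0$.

The roots are isolated, so $\mathcal K_q$ contains finitely many. The increments of $\theta_k$ tend to zero, because eventually $|\zeta_k|\le|Y_{k,0}|+2Lr_q\le5Lr_q$. Hence $\theta_k$ converges to a single root, which we now call $\theta^*$.

*Step 3: the test forces the rate.* Put $D_k=|\theta_k-\theta^*|$. For some $c>0$ we eventually have $|h(\theta_k)|\ge cD_k$. Choose $\eta\in(0,1]$ with $2\eta(3L+L')\le c/2$.

If $k$ is large and $\eta D_k\ge ka_k$, take $j$ with $\eta D_k\le\rho_{q,j}<2\eta D_k$. By (13) and Lemma 7(2),

$$cD_k\le cD_k/2+C_*a_k.$$

Otherwise $D_k<ka_k/\eta$. In both cases $D_k=O(ka_k)$, and Proposition 10 completes the proof. ∎

## 6. Necessity of the modulus and of the null set

Take $\Theta=\mathbb R^d$, $\mathsf X=\{1,2,\dots\}\times\{-1,1\}^d$ and $H(\theta,(i,s))=15s-\theta$. A *problem* is a measurable family $\{\nu_\theta\}$ of finitely supported probability measures on $\mathsf X$. Its kernels are

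$$P_\theta((i,s),\cdot)=(1-1/i)\,\delta_{(i,s)}+\nu_\theta/i .$$

Each $P_\theta$ is reversible with respect to $\pi_\theta(i,s)\propto i\nu_\theta(i,s)$. After a geometric time the chain enters the finite support of $\nu_\theta$, where it is irreducible and aperiodic. So it is geometrically ergodic, and (B2) holds with $\beta=1/2$ at *every* $\theta$.

Call a problem *smooth* if the $\nu_\theta$ are supported in one finite set and are $C^\infty$ in $\theta$. Such a problem satisfies (A2) and (A3) of [1], with $W(i,s)=i$, exponent $\alpha=1$ and any $p\ge2$. Indeed, the Poisson equation is solved by $i[H(\theta,(i,s))-h(\theta)]$, and $W(X_k)$ never exceeds the larger of $W(X_0)$ and a constant.

Call a problem *classical* if it is smooth, its mean field has a unique root with Hurwitz Jacobian, and (A1) holds with $\mathcal L$ equal to this root and with $w(\theta)\to\infty$ as $|\theta|\to\infty$.

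We allow arbitrary algorithms. At step $n$, an algorithm selects a pair $(\theta,x)$, receives a draw from $P_\theta(x,\cdot)$, and reports an estimate $\hat\theta_n$. Its selections and reports are measurable functions of a random seed and of the answers received.

**Theorem 11.**

1. *Let $d\ge2$. If an algorithm converges in probability to the root of every classical problem, there is a problem with mean field $a-\theta$ for which*
$$\limsup_{n\to\infty}\mathbb P(|\hat\theta_n-a|\ge1/2)=1.$$
2. *Let $d\ge1$, and let $\varepsilon_n>0$ tend to zero. If an algorithm converges in probability to the root of every classical problem with a 2-Lipschitz mean field, there is a problem with mean field $a-\theta$ for which*
$$\limsup_{n\to\infty}\mathbb P(|\hat\theta_n-a|\ge\varepsilon_n)=1.$$

By part 1, when $d\ge2$, no algorithm achieves Theorem 3 without information on $h$, and none achieves Theorem 5 for every $y$. By part 2, the regularity of $\theta^*$ cannot be dropped from Theorem 4.

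The proof uses an arbitrarily small change of the kernels to produce a prescribed change of the mean field.

**Lemma 12.** *Let $\nu$ be a smooth problem with mean field $g$. Let $g'$ be a smooth field such that $g'-g$ has compact support in an open set $U$. Suppose that $|g(\theta)+\theta|\le5$ and $|g'(\theta)+\theta|\le5$ everywhere. For each $\varepsilon>0$ there is a smooth problem $\nu'$ with mean field $g'$ such that $\nu'_\theta=\nu_\theta$ outside $U$, and $\nu'_\theta$ is within $\varepsilon$ of $\nu_\theta$ in total variation for all $\theta$.*

*Proof.* Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $U$, and equal to one on the support of $g'-g$. Let $\sigma_\theta$ be the product law on $\{-1,1\}^d$ with mean $(2g'(\theta)-g(\theta)+\theta)/15$, which lies in $[-1,1]^d$. Put $m_\theta=\sum_{i,s}i\nu_\theta(i,s)$. For an integer $I$, define

$$\nu'_\theta\ \propto\ \nu_\theta+\frac{\chi(\theta)m_\theta}{I}\,\delta_I\otimes\sigma_\theta .$$

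The stationary law is $(\pi_\theta+\chi\,\delta_I\otimes\sigma_\theta)/(1+\chi)$. The mean field is therefore $[g+\chi(2g'-g)]/(1+\chi)$. This equals $g'$ where $\chi=1$ and where $g'=g$, hence everywhere. The total variation distance is at most $\sup_\theta m_\theta/I$, which is below $\varepsilon$ for large $I$. ∎

*Proof of Theorem 11.* There are countably many finite lists of answers. For each list, the next selected parameter is a function of the seed, and its law has countably many atoms. Choose $a$ with $|a|\le1$ outside all these atoms. On every problem, the algorithm almost surely never selects $a$.

*Step 1: decoy fields.* For $l\ge1$ we construct open sets $U_l$ and smooth fields $g_l$ with the following properties.

- Each $\theta\ne a$ belongs to finitely many $U_l$.
- We have $g_l(\theta)=a-\theta$ outside a compact subset of $U_l$, and $|g_l(\theta)+\theta|\le5$ everywhere.
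- The field $g_l$ meets the requirements on the mean field of a classical problem, with root $b_l\ne a$.

For part 1, let $b_l=a+(1,2^{-l},0,\dots,0)$, and let $U_l$ be the open $4^{-l}$-neighbourhood of the segment $[a,b_l]$. A point lying in infinitely many $U_l$ must have the form $a+te_1$ with $t\in[0,1]$. Membership of $U_l$ then forces $t<2^{-l}+4^{-l}$, so $t=0$.

Multiply the constant vector field $a-b_l$ by a smooth cutoff that equals one on the segment and has compact support $S\subset U_l$. Its time-one flow $\Phi$ is a diffeomorphism that equals the identity outside $S$ and satisfies $\Phi(b_l)=a$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $S$ and compactly supported in $U_l$. Put

$$w_l=\tfrac12\|\Phi-a\|^2,\qquad g_l=-\Big(1-\chi+\frac{\chi}{1+\|\nabla w_l\|^2}\Big)\nabla w_l .$$

The only critical point of $w_l$ is $b_l$, so $w_l$ is a Lyapunov function for $g_l$. The Jacobian of $g_l$ at $b_l$ is $-D\Phi^{\mathrm T}D\Phi$, which is Hurwitz. On $S$ we have $|g_l|\le1/2$, and elsewhere $|g_l(\theta)|\le|\theta-a|$. Since $|\theta-a|\le2$ and $|\theta|\le3$ on $U_l$, the required bound holds.

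For part 2, take $U_l=\{|\theta-a|<2^{-l}\}$ and

$$g_l(\theta)=a-\theta+2^{-l}\psi\big(2^l(\theta-a)\big).$$

Here $\psi$ is smooth, compactly supported in $\{|u|<1\}$, nonzero at the origin, and $\frac12$-Lipschitz in both norms. Then $g_l$ is 2-Lipschitz and $-g_l$ is strongly monotone. Its unique root $b_l$ differs from $a$ and has a Hurwitz Jacobian, and $\|\theta-b_l\|^2$ is a Lyapunov function.

*Step 2: alternating between the decoys and the true field.* Start from a problem $\nu^0$ that does not depend on $\theta$ and has mean field $a-\theta$. Let $n_0=1$. Given a smooth problem $\nu^{l-1}$ with this mean field, proceed as follows.

- By Lemma 12, modify it on $U_l$, by at most $2^{-l}/n_{l-1}$, to obtain a classical problem $\tilde\nu^l$ with mean field $g_l$.
- The algorithm converges on $\tilde\nu^l$. Choose $n_l>n_{l-1}$ such that, on this problem,
$$\mathbb P\big(|\hat\theta_{n_l}-b_l|<|b_l-a|/2\big)\ge1-2^{-l}.$$
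For part 2, require also that $\varepsilon_{n_l}\le|b_l-a|/2$.
- By Lemma 12, modify $\tilde\nu^l$ on $U_l$, by at most $2^{-l}/n_l$, to obtain a smooth problem $\nu^l$ with mean field $a-\theta$.

For $\theta\ne a$, the sequence $\nu^l_\theta$ is eventually constant. Let $\nu_\theta$ be its final value, and put $\nu_a=\nu^0_a$. This defines a problem with mean field $a-\theta$.

At every $\theta\ne a$, its kernels differ from those of $\tilde\nu^l$ by at most $3\cdot2^{-l}/n_l$ in total variation. Since $a$ is never selected, the first $n_l$ steps on the two problems can be coupled to agree with probability at least $1-3\cdot2^{-l}$. On the problem $\nu$ we therefore have

$$\mathbb P\big(|\hat\theta_{n_l}-a|\ge|b_l-a|/2\big)\ge1-4\cdot2^{-l}.$$

Both parts follow. ∎

## 7. Verifying the conditions

Assumptions (B1) and (B2) concern one homogeneous chain at a time, so standard results apply directly.

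A positive Harris chain satisfies the strong law from every initial point, for every integrable function [20, Theorem 17.0.1]. Thus (B1) holds if, for almost every $\theta$, the kernel $P_\theta$ is positive Harris and $\pi_\theta(|H(\theta,\cdot)|)<\infty$.

A geometrically ergodic Harris chain satisfies the central limit theorem from every initial point, for functions with a moment of order greater than two. Under reversibility a second moment suffices; see [17]. Either condition, for almost every $\theta$, gives (B2) with $\beta=1/2$. The constants involved may depend on $\theta$ in any way.

As an illustration, consider maximum likelihood in a minimal exponential family $\pi_\theta(dx)\propto e^{\langle\theta,T(x)\rangle}\lambda(dx)$ with observed statistic $t$. Let $\Theta$ be the interior of the natural parameter space, and let $H(\theta,x)=t-T(x)$.

**Corollary 13.** *Let $\{P_\theta\}$ be any measurable family of positive Harris kernels with stationary laws $\pi_\theta$.*

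1. *Suppose that $|T|\le R$ and that the maximum likelihood estimate exists. Then Algorithm I with $\omega^q_j=dR^2\rho_{q,j}$ converges to it almost surely.*
2. *Suppose instead that each $P_\theta$ is geometrically ergodic, with $T$ possibly unbounded. For almost every $t$ whose maximum likelihood estimate $\theta^*$ exists in $\Theta$, Algorithm II with $\beta=1/2$ converges to $\theta^*$ almost surely, and*
$$\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,F^{-1}\Gamma_{\theta^*}F^{-1}),$$
*where $F$ is the Fisher information at $\theta^*$ and $\Gamma_{\theta^*}$ is the asymptotic covariance of $T$ under $P_{\theta^*}$.*

*Proof.* The mean field is the gradient of the log-likelihood $\ell$. It is smooth, with Jacobian $-\operatorname{Cov}_{\pi_\theta}(T)$.

In part 1, $\Theta=\mathbb R^d$ and the entries of the Jacobian are bounded by $R^2$, so the gauges are correct. The function $w=\max\ell-\ell$ is strictly convex and attains its minimum, so its level sets are compact. Hence (A1) holds for any $\theta^\circ$, and Theorem 3 applies.

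In part 2, $T$ has moments of all orders under each $\pi_\theta$, so (B2) holds. The root is unique, and Theorem 5 applies. ∎
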